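# SPURIOUS POINTS IN MEAN VARIANCE OPTIMAL TRADE EXECUTION: AN EXACT CONDITION ON THE DECAY OF PRICE IMPACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding technique for mean-variance (MV) optimization can return spurious points, which solve no scalarized MV problem. Tse, Forsyth and Li showed how to remove such points, and illustrated the method on a trade execution model in which they anticipated gaps in the efficient frontier. We ask whether selling an asset can produce spurious points at all. We consider sell programs with bounded rate, a temporary impact which is concave over the useful rates, and a multiplicative impact which decays according to a nonincreasing kernel $G$. For continuous $G$, we prove that positive embedding parameters yield no spurious point in any lognormal market if and only if
$$G(\min(a,b))\,G(|a-b|)-G(a)\,G(b)$$
is positive semidefinite on the trading horizon. Here drift and volatility may depend on time. The sufficiency part extends to singular kernels. The condition is strictly weaker than complete positivity and strictly stronger than positive semidefiniteness of $G$. Permanent impact satisfies it. Hence the original model has a strictly convex frontier without gaps and, for each positive embedding parameter, a unique optimal strategy, which is a feedback control. Linearly decaying impact satisfies the condition exactly when the horizon is at most half the decay time.

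**Key words.** mean variance, embedding, spurious points, optimal trade execution, transient price impact, hidden convexity

**AMS subject classifications.** 90C29, 91G80, 93E20, 45D05

## 1. Introduction.

This paper determines which forms of impact decay can cause the embedding technique [13, 17] to produce spurious points in mean-variance (MV) optimal trade execution.

A trader who sells a block of shares wants the final cash $B$ to have a large mean $\mathcal E$ and a small variance $\mathcal V$. The scalarized objective $\mu\mathcal V-\mathcal E$ does not admit dynamic programming. The embedding technique therefore minimizes $E[(B-\gamma/2)^2]$ and varies $\gamma$. Every scalarization optimal point is found in this way, but other points may be found too. Tse, Forsyth and Li [15] call these points *spurious*, and remove them by taking a convex hull. Dang, Forsyth and Li [7] justify this procedure when $\gamma$ is sampled discretely.

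The execution model in [15], taken from [8], gives good reason to expect spurious points. Impact acts exponentially on the price, and the cash is not a concave function of the trading rate. The one computed example has no spurious points, but the authors anticipate gaps in other cases [15, §7.5]. It is therefore natural to ask whether this model ever has spurious points, and which feature of the impact decides the matter.

To isolate that feature, we let a sale depress the logarithm of the price according to a decay kernel $G$. The model of [15] is the case of constant $G$. The answer is the inequality
$$(G*x)^2\le 2\,G*\big(x\,(G*x)\big)\quad\text{for all bounded functions }x, \tag{K}$$
where $*$ denotes convolution on the trading horizon.

Several earlier results concern convexity in execution. With additive linear impact the cost is convex in the trades, and adaptive MV frontiers are computed in [14]. For multiplicative impact with Markovian resilience, a convexity argument is given in [3, Remark 3.10], for a risk neutral trader and zero drift. For nonlinear impact with a general kernel, Abi Jaber et al. [1] obtain concavity of the expected gain in the rate under a monotonicity hypothesis, which they verify for the exponential kernel.

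Exact conditions on kernels are known for a different property, the absence of price manipulation. Under linear impact the condition is positive semidefiniteness [2, 9]. Lee [12] shows that nonnegative cost for all inputs and all monotone impact functions is equivalent to complete positivity. Condition (K) lies strictly between these two. As far as we know, neither its role nor the convexity proved below has been noticed, even for the MV problem of [15].

Our results, all under Assumption 2.1 below, are as follows.

- Under (K), the set of nonnegative payoffs dominated by an attainable cash balance is closed and convex (Theorem 4.3). No martingale or Markov assumption on the price is needed.
- Under (K), the frontier is strictly convex, and every embedded point with positive variance is scalarization optimal (Theorem 5.1).
- The model of [15] has no spurious points for $\gamma>0$. With positive volatility and temporary impact, its optimal strategy is unique and is a feedback control (Corollary 5.3).
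- If a continuous kernel violates (K), there is a lognormal market, with time dependent coefficients, in which every embedded point is spurious for a whole interval of $\gamma$ (Theorem 6.4). These points are nevertheless Pareto optimal.

The main idea is to average the revenue streams of two strategies rather than their trading rates. The price level is then a concave function of the averaging weight, precisely because of (K).

## 2. Optimal Trade Execution Model.

Fix a horizon $T>0$, an initial position $\alpha>0$, a maximal selling rate $U>0$, and a filtered probability space satisfying the usual conditions.

**DEFINITION 2.1.** *A strategy is* admissible *if it is a progressively measurable selling rate $u$ with values in $[0,U]$ and $\int_0^Tu_t\,dt\le\alpha$.*

As in [15], unsold shares are discarded.

### 2.1. Impact and Cash.

Write $(G*x)(t)=\int_0^tG(t-s)x(s)\,ds$. Let $\bar S$ be the unaffected price, expressed in time $T$ money. A strategy $u$ multiplies this price by $y^u$ and generates the cash $C^u$, where
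$$y^u=e^{-G*u},\qquad C^u_t=\int_0^t\bar S_s\,y^u_s\,\varphi(u_s)\,ds,\qquad B^u=C^u_T. \tag{2.1}$$
The function $\varphi$ is the selling rate net of temporary impact. The following assumption holds throughout.

**ASSUMPTION 2.1.**

(a) *$\bar S$ is nonnegative and progressively measurable, and $\Lambda=\int_0^T\bar S_t\,dt$ is in $L^2$.*

(b) *$G:(0,T]\to[0,\infty)$ is nonincreasing and integrable.*

(c) *$\varphi$ is continuous on $[0,U]$, with $\varphi(0)=0$ and $\varphi>0$ elsewhere. It attains its maximum at some $\bar u\in(0,U]$ and is concave on $[0,\bar u]$.*

We call $\varphi$ *strict* if it is strictly concave on $[0,\bar u]$ and $\varphi(u)<\varphi(\bar u)$ for $u>\bar u$. We call $G$ *continuous* if it extends continuously to $[0,T]$.

Note that $0\le B^u\le\varphi(\bar u)\Lambda$. Replacing $u$ by $u\wedge\bar u$ decreases neither $y^u$ nor $\varphi(u)$.

**DEFINITION 2.2.** *The market is* lognormal *if the filtration is generated by a Brownian motion $W$, $\bar S_0>0$, and*
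$$d\bar S_t=\bar S_t\big(\eta(t)\,dt+\sigma(t)\,dW_t\big),$$
*where $\eta$ and $\sigma$ are continuous deterministic functions and $\sigma>0$.*

**REMARK 2.1** (The Model of [15]). *Take a lognormal market with constant coefficients, absorb the interest factor $e^{r(T-t)}$ into $\bar S$, and set*
$$G\equiv\kappa_p\ge0,\qquad \varphi(u)=(1-\kappa_s)\,u\,e^{-\kappa_tu^\beta}, \tag{2.2}$$
*with $0\le\kappa_s<1$ and $\kappa_t,\beta>0$. This is the model of [15], whose control is $v=-u$. Since*
$$\varphi'(u)=(1-\kappa_s)(1-\beta\kappa_tu^\beta)e^{-\kappa_tu^\beta},$$
*the function $\varphi$ is strict, with $\bar u=\min\{U,(\beta\kappa_t)^{-1/\beta}\}$. Only feedback strategies are allowed in [15]. Corollary 5.3 shows that this restriction does not change the embedded or scalarization optimal points.*

### 2.2. The Kernel Condition.

We say that $G$ satisfies (K) if the inequality (K) holds on $[0,T]$ for every bounded measurable $x$, of either sign. Define
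$$K(a,b)=G(a\wedge b)\,G(|a-b|)-G(a)\,G(b).$$
Fubini's theorem gives
$$\big[2\,G*(x\,(G*x))-(G*x)^2\big](t)=\int_0^t\!\!\int_0^tK(a,b)\,x(t-a)\,x(t-b)\,da\,db. \tag{2.3}$$
For continuous $G$, condition (K) therefore says that every matrix $(K(a_i,a_j))$ with $a_i\in[0,T]$ is positive semidefinite. For constant $G$ we have $K=0$, so (K) holds with equality.

## 3. Mean Variance Sets.

We use the definitions of [15]. Let $\mathcal Y$ be the set of pairs $(\mathcal V,\mathcal E)=(Var[B^u],E[B^u])$ over admissible $u$. Its closure $\bar{\mathcal Y}$ is compact.

**DEFINITION 3.1.** *For $\mu>0$ and $\gamma\in\mathbf R$, let*
$$\mathcal Y_{P(\mu)}=\operatorname*{argmin}_{\bar{\mathcal Y}}\,(\mu\mathcal V-\mathcal E),\qquad \mathcal Y_P=\bigcup_{\mu>0}\mathcal Y_{P(\mu)},\qquad \mathcal Y_{Q(\gamma)}=\operatorname*{argmin}_{\bar{\mathcal Y}}\,\big(\mathcal V+(\mathcal E-\gamma/2)^2\big).$$
*Points of $\mathcal Y_P$ are* scalarization optimal. *A point of $\mathcal Y_{Q(\gamma)}\setminus\mathcal Y_P$ is* spurious. *The Pareto set $\mathcal P$ consists of those $(\mathcal V,\mathcal E)\in\bar{\mathcal Y}$ for which no other point $(\mathcal V',\mathcal E')\in\mathcal Y$ has $\mathcal V'\le\mathcal V$ and $\mathcal E'\ge\mathcal E$.*

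The embedding theorem [13, 17], in the form of [15, Theorem 4.4], states that
$$(\mathcal V,\mathcal E)\in\mathcal Y_{P(\mu)}\quad\Longrightarrow\quad(\mathcal V,\mathcal E)\in\mathcal Y_{Q(\gamma)}\ \text{ for }\ \gamma=1/\mu+2\mathcal E. \tag{3.1}$$
Since $\mathcal E\ge0$, only $\gamma>0$ is relevant. We write $c=\gamma/2$ and
$$q(c)=\inf_uE[(B^u-c)^2].$$

A seller can always stop when a target is reached. This plays the role of the cash withdrawal in [5, 6].

**LEMMA 3.2.** *For admissible $u$ and $c\ge0$, the payoff $B^u\wedge c$ is the final cash of an admissible strategy. Hence $q(c)=\inf_uE[(c-B^u)_+^2]$.*

*Proof.* Set the rate to zero from the first time the continuous process $C^u$ equals $c$. ∎

**LEMMA 3.3.** *Suppose the market is lognormal. For $t<T$, $c>0$ and admissible $u$, we have $P(B^u<c\mid\mathcal F_t)>0$ on $\{C^u_t<c\}$. Also $P(\varphi(\bar u)\Lambda<c)>0$.*

*Proof.* We have $B^u-C^u_t\le\varphi(\bar u)\bar S_t\zeta_t$, where $\zeta_t=\int_t^T(\bar S_s/\bar S_t)\,ds$ is independent of $\mathcal F_t$. Since Wiener measure has full support, $\zeta_t$ is smaller than any given positive number with positive probability. The second claim is the case $t=0$ of this fact. ∎

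## 4. Convexity of the Attainable Cash Set.

Define the *revenue stream* of $u$ as $w^u=u\,y^u$. In this section we show that revenue streams can be averaged without violating any constraint. We begin with a consequence of (K) which will control the inventory.

**LEMMA 4.1.** *If (K) holds, then $\int_0^Tx\,(G*x)\,dt\ge0$ for every bounded measurable $x$.*

*Proof.* We may assume $G\not\equiv0$. Put $N(t)=\int_0^tx\,(G*x)\,ds$, so that $G*N'\ge0$ by (K). Suppose that $N$ has a negative minimum on $[0,T]$, and let $t>0$ be the first time it is attained.

For $\ell>0$, the set $\{a\in(0,t]:G(a)>\ell\}$ is empty or an interval starting at $0$. Call its length $r(\ell)$. Then
$$(G*N')(t)=\int_0^\infty\big[N(t)-N(t-r(\ell))\big]\,d\ell .$$
The integrand is negative for $\ell<G(0+)$ and zero for larger $\ell$. This contradicts $G*N'\ge0$. ∎

**LEMMA 4.2** (Averaging Revenue Streams). *Suppose (K) holds. Let $u^0,u^1$ be admissible with values in $[0,\bar u]$, and write $y^i=y^{u^i}$. For each $\lambda\in[0,1]$ there is an admissible $u$, with values in $[0,\bar u]$, such that*
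$$w^u=(1-\lambda)w^{u^0}+\lambda w^{u^1}, \tag{4.1}$$
$$y^u\varphi(u)\ge(1-\lambda)\,y^0\varphi(u^0)+\lambda\,y^1\varphi(u^1). \tag{4.2}$$
*If $\varphi$ is strict and $0<\lambda<1$, then (4.2) is strict at all times when $u^0\ne u^1$.*

*Proof.* We argue path by path. Let $w^\lambda$ be the right side of (4.1), and put
$$\hat y^\lambda=(1-\lambda)y^0+\lambda y^1,\qquad M=\bar u\|G\|_{L^1}.$$
Choose a smooth positive function $\chi$, with bounded derivatives, which equals the exponential on $[0,M+1]$. Consider the equation
$$H=G*\big(w^\lambda\chi(H)\big)\quad\text{in }C[0,T]. \tag{4.3}$$
For large $k$, the right side is a contraction in the norm $\sup_te^{-kt}|H(t)|$, uniformly for $\lambda$ in a bounded set. It is also smooth in $(\lambda,H)$. Thus (4.3) has a unique solution $H^\lambda$, which is smooth in $\lambda$. The Picard iterates are adapted, so $H^\lambda$ is adapted. We have $H^\lambda\ge0$ for $\lambda\in[0,1]$, and uniqueness gives $H^i=G*u^i$ for $i=0,1$.

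Let $\tau\le T$ be the largest time such that $H^\lambda\le M+1$ on $[0,\tau]$ for all $\lambda\in[0,1]$. On $[0,\tau]$, the rate $u^\lambda=w^\lambda e^{H^\lambda}$ satisfies $H^\lambda=G*u^\lambda$.

Let primes denote derivatives in $\lambda$, drop the superscript, and put
$$x=u',\qquad h=H'=G*x,\qquad z=H''-h^2 .$$
The function $w=ue^{-H}$ is affine in $\lambda$. Differentiating it twice gives
$$u''=2xh+uz. \tag{4.4}$$
Convolve (4.4) with $G$ and subtract $h^2$. This yields
$$z=\big[2\,G*(xh)-h^2\big]+G*(uz). \tag{4.5}$$
The bracket is nonnegative by (K). The operator $z\mapsto G*(uz)$ preserves nonnegativity and is a contraction in a weighted supremum norm. Its Neumann series therefore gives $z\ge0$. Consequently
$$(e^{-H})''=-e^{-H}z\le0,$$
and so
$$y^\lambda:=e^{-H^\lambda}\ge\hat y^\lambda\ge e^{-M}\quad\text{on }[0,\tau]. \tag{4.6}$$
Thus $H^\lambda\le M$ on $[0,\tau]$ for all $\lambda\in[0,1]$, and continuity forces $\tau=T$.

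We next check that $u=u^\lambda$ is admissible. By (4.6),
$$0\le u^\lambda=w^\lambda/y^\lambda\le w^\lambda/\hat y^\lambda\le\bar u,$$
since $w^\lambda/\hat y^\lambda$ is the average of $u^0$ and $u^1$ with weights proportional to $(1-\lambda)y^0$ and $\lambda y^1$. By (4.4) and Lemma 4.1,
$$\frac{d^2}{d\lambda^2}\int_0^Tu^\lambda\,dt=2\int_0^Tx\,(G*x)\,dt+\int_0^Tuz\,dt\ge0 .$$
The number of shares sold is thus convex in $\lambda$, and hence at most $\alpha$.

Finally, $\varphi(v)/v$ is nonincreasing on $(0,\bar u]$. From this, (4.6) and Jensen's inequality,
$$y^\lambda\varphi(w^\lambda/y^\lambda)\ \ge\ \hat y^\lambda\varphi(w^\lambda/\hat y^\lambda)\ \ge\ (1-\lambda)y^0\varphi(u^0)+\lambda y^1\varphi(u^1).$$
The last inequality is strict under the stated conditions. ∎

The last step is the familiar concavity of the perspective of a concave function. By induction, (4.1) and (4.2) extend to finite convex combinations. Now define
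$$\mathcal C=\{X\in L^2:\ 0\le X\le B^u\text{ for some admissible }u\}.$$

**THEOREM 4.3.** *If (K) holds, then $\mathcal C$ is a bounded, closed and convex subset of $L^2$.*

*Proof.* Boundedness follows from $B^u\le\varphi(\bar u)\Lambda$. In the definition of $\mathcal C$ we may require $u\le\bar u$. Convexity then follows by multiplying (4.2) by $\bar S$ and integrating.

Suppose that $X_n\to X$ in $L^2$, where $0\le X_n\le B^{u_n}$ and $u_n\le\bar u$. The streams $w^{u_n}$ are uniformly bounded. By Mazur's lemma, finite convex combinations of the tails $(w^{u_j})_{j\ge n}$ converge in $L^2(dt\otimes P)$. By Lemma 4.2, we may pass to these combinations, and to the same combinations of the $X_j$. So assume that $w^{u_n}$ converges.

Since $u=w^ue^{G*u}$,
$$|u_n-u_j|\le e^M|w^{u_n}-w^{u_j}|+\bar ue^M\,G*|u_n-u_j| .$$
Integrate against $e^{-kt}dt\otimes P$, with $k$ so large that the last term can be absorbed on the left. This shows that $(u_n)$ is Cauchy in $L^1(dt\otimes P)$. Its limit $u$ is admissible. Along a subsequence, dominated convergence gives $B^{u_n}\to B^u$ almost surely. Hence $0\le X\le B^u$. ∎

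## 5. Absence of Spurious Points.

Assume (K). By Theorem 4.3, $\mathcal C$ is weakly compact, and we can define
$$m^*=\max_{X\in\mathcal C}E[X],\qquad F(m)=\min\{Var[X]:X\in\mathcal C,\ E[X]=m\},\quad 0\le m\le m^* .$$
Let $m_*=\max\{m:F(m)=0\}$. This is the largest amount which can be obtained without risk.

**THEOREM 5.1.** *Suppose (K) holds.*

(a) *$\mathcal P=\{(F(m),m):m_*\le m\le m^*\}$, and each of these points is attained by an admissible strategy. On $[m_*,m^*]$, the function $F$ is continuous, strictly increasing and strictly convex.*

(b) *Each $\mathcal Y_{Q(\gamma)}$ is a single point $(\mathcal V_\gamma,\mathcal E_\gamma)$, and*
$$\big(\sqrt{\mathcal V_\gamma}-\sqrt{\mathcal V_{\gamma'}}\big)^2+(\mathcal E_\gamma-\mathcal E_{\gamma'})^2\le(\gamma-\gamma')^2/4. \tag{5.1}$$

(c) *$\mathcal Y_P=\{(\mathcal V_\gamma,\mathcal E_\gamma):\gamma>2m_*\}$. This set contains all of $\mathcal P$, except possibly its two end points. For $\gamma\le2m_*$ we have $\mathcal V_\gamma=0$.*

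(d) *In a lognormal market $m_*=0$, so no $\gamma>0$ produces a spurious point.*

*Proof.* (a) The standard deviation is a seminorm and $\mathcal C$ is convex, so $\sqrt F$ is convex. Weak compactness makes $F$ lower semicontinuous, and a lower semicontinuous convex function on a compact interval is continuous. Since $F(0)=0$, the function $\sqrt F$ vanishes on $[0,m_*]$ and is strictly increasing on $[m_*,m^*]$. Its square is therefore strictly convex on $[m_*,m^*]$.

Let $X\le B^u$ attain $F(m)$. If $E[B^u]=m$, then $X=B^u$. Otherwise choose $c\ge0$ with $E[B^u\wedge c]=m$. We have
$$|B^u\wedge c-c|\le|X-c| \tag{5.2}$$
pointwise, and the two payoffs have the same mean. Hence $Var[B^u\wedge c]\le Var[X]$. By Lemma 3.2, $(F(m),m)\in\mathcal Y$. On the other hand,
$$\bar{\mathcal Y}\subseteq\{(\mathcal V,\mathcal E):0\le\mathcal E\le m^*,\ \mathcal V\ge F(\mathcal E)\}.$$
This proves (a). It also reduces both minimizations in Definition 3.1 to the graph of $F$.

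(b) The function $F(m)+(m-c)^2$ has a unique minimizer. The corresponding point is $(Var[X_c],E[X_c])$, where $X_c$ is the $L^2$ projection of the constant $c$ onto $\mathcal C$. The left side of (5.1) is at most $\|X_c-X_{c'}\|_2^2$. This is at most $(c-c')^2$, since the projection is nonexpansive.

(c) Let $\partial F$ be the subdifferential of $F$ as a function on $[0,m^*]$. The point $(F(m),m)$ lies in $\mathcal Y_{Q(2c)}$ if and only if $2(c-m)\in\partial F(m)$. It lies in $\mathcal Y_{P(\mu)}$ if and only if $1/\mu\in\partial F(m)$.

Let $c>m_*$ and $m=\mathcal E_{2c}$. If $m\ge c$, then $m>m_*$, so every subgradient at $m$ is positive. This contradicts $2(c-m)\le0$. Hence $c>m$, and the point is scalarization optimal with $\mu=1/(2(c-m))$.

Conversely, $1/\mu\in\partial F(m)$ implies $m\ge m_*$. The point is then embedded for $\gamma=2m+1/\mu>2m_*$. Every $m\in(m_*,m^*)$ has a positive subgradient, which gives the second claim. For $c\le m_*$, the minimizer is $m=\max(c,0)$, where $F$ vanishes.

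(d) By Lemma 3.3, $\mathcal C$ contains no positive constant. ∎

We next show that the strategy is also unique.

**THEOREM 5.2.** *Suppose (K) holds, the market is lognormal and $\varphi$ is strict. For each $c>0$, the infimum $q(c)$ is attained by an admissible strategy which is unique $dt\otimes P$ almost everywhere.*

*Proof.* If $X_c\le B^u$, then (5.2) and uniqueness of the projection give $X_c=B^u\wedge c$. Thus an optimal strategy exists, $X_c\le c$, and every optimal strategy has final cash $X_c$.

Let $u^0,u^1$ be optimal. Apply Lemma 4.2 with $\lambda=1/2$ to $u^0\wedge\bar u$ and $u^1\wedge\bar u$, and call the result $u$. The process
$$\Delta_t=C^u_t-\tfrac12\big(C^{u^0}_t+C^{u^1}_t\big)$$
has a nonnegative derivative. Since $\varphi$ is strict, the derivative is positive at almost all times when $u^0\ne u^1$.

Now $B^u=X_c+\Delta_T$, and $B^u\wedge c$ cannot be closer to $c$ than $X_c$. Hence $\Delta_T=0$ on $\{X_c<c\}$. It follows that $X_c=c$ almost surely on the $\mathcal F_t$-measurable event $\{\Delta_t>0\}$. By Lemma 3.3, $C^{u^0}_t=C^{u^1}_t=c$ on this event. Outside a null set, this holds for all rational $t<T$.

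Let $\theta=\inf\{t:\Delta_t>0\}\wedge T$. The two strategies agree almost everywhere before $\theta$. If $\theta<T$, then by continuity both have cash $c$ at time $\theta$. Their final cash is at most $c$, so both rates vanish almost everywhere after $\theta$. ∎

**COROLLARY 5.3.** *Consider the model of Remark 2.1. For every $\gamma>0$, the embedded problem has a unique optimal strategy. This strategy is a Borel function of time and of the current price, cash and inventory. Its MV point is scalarization optimal, and every Pareto point other than the two end points arises in this way. The sets $\mathcal Y_{Q(\gamma)}$ and $\mathcal Y_P$ are unchanged if only feedback strategies are allowed.*

*Proof.* Constant kernels satisfy (K), so Theorems 5.1 and 5.2 apply. We must prove the feedback property, which we deduce from uniqueness by a standard resampling argument.

Let $u$ be optimal, and put
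$$A_t=\alpha-\int_0^tu_s\,ds,\qquad \Xi_t=(\bar S_t,C^u_t,A_t).$$
Since $y^u_t=e^{-\kappa_p(\alpha-A_t)}$, the state $\Xi_t$ is equivalent to the current price, cash and inventory.

Fix $t<T$. Split the Brownian path into its part $\omega$ up to $t$ and its later increments $\omega'$. Choose a Borel map $\Theta$ such that, for $\vartheta$ uniform on $[0,1]$, $\Theta(\xi,\vartheta)$ has the conditional law of $\omega$ given $\Xi_t=\xi$. Let $u^\vartheta$ equal $u$ up to time $t$, and equal $u(\Theta(\Xi_t(\omega),\vartheta),\omega')$ afterwards.

The final cash and inventory depend only on $\Xi_t$, on $\omega'$, and on the rates after $t$. With $\vartheta$ uniform and independent, their joint law is therefore the same for $u^\vartheta$ as for $u$. Hence $u^\vartheta$ is admissible and optimal for almost every fixed $\vartheta$. By Theorem 5.2 it equals $u$. Thus the rates after $t$ are a function of $(\Xi_t,\omega')$.

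It follows that $E[\varepsilon^{-1}\int_t^{t+\varepsilon}u_s\,ds\mid\mathcal F_t]$ is a function of $\Xi_t$. For almost every $t$, this converges in $L^2$ to $u_t$ as $\varepsilon\downarrow0$. So $u_t=\nu(t,\Xi_t)$ almost everywhere, where $\nu$ is a Borel version of the conditional expectation of $u_t$ given $(t,\Xi_t)$ under $dt\otimes P/T$.

For $\gamma\le0$, the zero strategy is optimal. All embedded points, and hence all scalarization optimal points, are thus attained by feedback strategies. This gives the last assertion. ∎

**REMARK 5.1** (Sampling $\gamma$). *Suppose that (K) holds in a lognormal market, and that the embedded problem is solved exactly on a grid of positive $\gamma$ values with spacing $h$. The convex hull step of [15] then removes no point. By (5.1), each frontier point whose parameter lies in the sampled range is within $h/4$ of a sampled point, in the plane of standard deviation and mean. For these models, this confirms the sampling conjecture of [15, §7.2] with an explicit rate.*

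## 6. Spurious Points When the Condition Fails.

We prove the converse in three steps. First, a failure of (K) makes the tradeoff between early and late cash nonconvex. Second, price risk turns this into nonconvexity of $q$. Third, in a lognormal market, nonconvexity of $q$ forces spurious points.

**LEMMA 6.1.** *Suppose $G$ is continuous and violates (K), and let $\varphi(u)=u$. For any $U,\alpha>0$, there are times $0<t'<t''<T$ and a bounded deterministic price $s\ge0$, vanishing on $[t',t'']$, with the following property. Let $x(u)$ and $x'(u)$ be the cash collected before $t'$ and after $t''$. Then the closure $R$ of*
$$\{(x,x'):\ 0\le x\le x(u),\ 0\le x'\le x'(u)\text{ for some deterministic admissible }u\}$$
*is not convex.*

*Proof.* Choose $T>a_1>\dots>a_n>0$ such that the matrix $\mathbf K=(K(a_i,a_j))$ is not positive semidefinite, with $n$ minimal. Since $G$ is nonincreasing, the entries of $\mathbf K$ are nonnegative. In particular $n\ge2$.

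By minimality, $\mathbf K$ is positive semidefinite on vectors whose first entry is zero. Hence its first row is nonzero, and there is a vector $e$ with
$$e^\top\mathbf Ke<0,\qquad e_1>0,\qquad |e_i|<\tfrac12\ \text{ for all }i .$$
Put $p^\circ=(\frac12,\dots,\frac12)^\top$ and $b=\mathbf Kp^\circ$. Then $b\ge0$ and $b_1>0$.

Fix $t_*\in(a_1,T)$ and set $t_i=t_*-a_i$. For small $\delta>0$ and $0<\delta'\le\delta/U$, define the windows
$$I_i=[t_i-\delta/U,\,t_i],\qquad I_*=[t_*,\,t_*+\delta'],$$
and the price
$$s(t)=G(t_*-t)+\delta b_i\ \text{ on }I_i,\qquad s(t)=\frac1{U\delta'}\ \text{ on }I_*,\qquad s(t)=0\ \text{ elsewhere.}$$
Take $[t',t'']$ strictly between $I_1$ and $I_2$.

Sales outside the windows earn nothing and can only lower later prices, so we may exclude them. The inventory constraint is then automatic once $(n+1)\delta\le\alpha$. By uniform continuity of $G$, we can choose $\delta'$ so small that $G*u$ varies by at most $\delta^3$ on $I_*$, for every such $u$. The cash collected in $I_*$ is then at most $y^u(t_*)+O(\delta^3)$. This bound is attained, up to $O(\delta^3)$, when $u=U$ on $I_*$.

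Write $w=w^u$ and $p_i=\delta^{-1}\int_{I_i}w\,dt\in[0,1]$. All error terms below are uniform in $u$ as $\delta\to0$. Since $G*u=O(\delta)$, we have $u=w\,(1+G*w+O(\delta^2))$. Expanding the exponential and using (2.3),
$$\begin{aligned}y^u(t_*)&=1-(G*w)(t_*)-\tfrac12\big[2\,G*(w\,(G*w))-(G*w)^2\big](t_*)+O(\delta^3)\\&=1-(G*w)(t_*)-\tfrac12\delta^2\,p^\top\mathbf Kp+o(\delta^2).\end{aligned}$$
The cash collected in $I_1,\dots,I_n$ is exactly $(G*w)(t_*)+\delta^2b^\top p$. The terms $(G*w)(t_*)$ cancel. With $J=1+\frac12\delta^2(p^\circ)^\top\mathbf Kp^\circ$, we obtain
$$x(u)+x'(u)\le J-\tfrac12\delta^2\,(p-p^\circ)^\top\mathbf K(p-p^\circ)+o(\delta^2), \tag{6.1}$$
with equality when $u=U$ on $I_*$. Moreover,
$$x(u)=\theta\,\big(p_1+o(1)\big),\qquad\theta=\delta\,\big(G(a_1)+\delta b_1\big)>0. \tag{6.2}$$
If $G(a_1)>0$, this follows from continuity. If $G(a_1)=0$, it holds because $G(t_*-t)=0$ on $I_1$.

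Let $u^\pm$ equal $U(\frac12\pm e_i)$ on $I_i$ and $U$ on $I_*$. These strategies have $p=p^\circ\pm e+O(\delta)$. For small $\delta$, (6.2) gives $x(u^-)<\theta/2<x(u^+)$. By (6.1), both have total cash
$$J+\tfrac12\delta^2|e^\top\mathbf Ke|+o(\delta^2). \tag{6.3}$$

Now suppose that $x\le x(u)$, $x'\le x'(u)$ and $|x/\theta-\frac12|<\delta$. By stopping sales in $I_1$ early, we can arrange $x(u)=x$ without decreasing $x'(u)$. Then $p_1=\frac12+o(1)$, so the quadratic form in (6.1) is at least $-o(1)$. Thus $x+x'\le J+o(\delta^2)$. The same bound holds for every point of the closure $R$ with $x=\theta/2$.

Comparing with (6.3), we see that for small $\delta$ the segment joining the points of $u^-$ and $u^+$ leaves $R$. ∎

**LEMMA 6.2.** *Let $R\subset[0,\infty)^2$ be compact and not convex, and suppose that it contains $[0,x]\times[0,x']$ whenever it contains $(x,x')$. Let $Z$ be standard normal. Then there are $\lambda,\varepsilon>0$ such that, with $\xi=\lambda e^{\varepsilon(1+Z)}$, the function*
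$$q_R(c)=\min_{(x,x')\in R}E\big[(c-x-\xi x')_+^2\big]$$
*is not convex on $(0,\infty)$.*

*Proof.* The upper boundary $\Psi(x)=\max\{x':(x,x')\in R\}$ is upper semicontinuous and nonincreasing, and it is not concave. Its concave envelope therefore has an affine piece which touches $\Psi$ only at its two ends. The slope of this piece is negative, because $\Psi$ is nonincreasing.

Thus there are $\lambda,\ell>0$ such that $x+\lambda x'\le\ell$ on $R$, and the compact set
$$\Gamma=\{\lambda x':(x,x')\in R,\ x+\lambda x'=\ell\}$$
contains two points $0\le r_1<r_2$ and nothing between them.

Put $c=\ell+\varepsilon z$, $r=\lambda x'$ and $d=(\ell-x-r)/\varepsilon\ge0$. Then
$$\frac{c-x-\xi x'}{\varepsilon}=z+d-r\,\frac{e^{\varepsilon(1+Z)}-1}{\varepsilon},$$
and the last fraction tends to $1+Z$ in $L^2$. We claim that
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}q_R(\ell+\varepsilon z)=\min_{r\in\Gamma}f(z,r),\qquad f(z,r)=E\big[(z-r(1+Z))_+^2\big]. \tag{6.4}$$
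Points with $d=0$ give the upper bound. Along minimizers $d$ must stay bounded, so the cluster points of $r$ lie in $\Gamma$. Dropping $d\ge0$ then gives the lower bound.

The function $f$ is continuously differentiable and positively homogeneous of degree two. For $z>0$ it is strictly convex in $r\ge0$, satisfies $f_r(z,0)=-2z<0$, and tends to infinity with $r$. Its minimizer in $r$ is therefore $\rho z$, for a constant $\rho>0$.

For $r_1/\rho\le z\le r_2/\rho$, the limit in (6.4) equals
$$\min\{f(z,r_1),\,f(z,r_2)\}.$$
The first entry is strictly smaller at the left end of this interval, and the second is strictly smaller at the right end. So the entries agree at an interior point $z_0$, where $f_r(z_0,r_1)<0<f_r(z_0,r_2)$. Euler's identity $zf_z=2f-rf_r$ now gives
$$f_z(z_0,r_1)>f_z(z_0,r_2).$$
Hence the limit in (6.4) has a concave kink at $z_0$. A pointwise limit of convex functions is convex, so $q_R$ is not convex for some small $\varepsilon$. ∎

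For a general set $\mathcal Y$, nonconvexity of $q$ does not imply spurious points, since the optimum might jump between two corners of $\mathcal Y_P$. The next lemma excludes this. It does not require (K).

**LEMMA 6.3.** *Suppose the market is lognormal.*

(a) *If $0<c_1<c_2$, then $\mathcal Y_{Q(2c_1)}$ and $\mathcal Y_{Q(2c_2)}$ are disjoint.*

(b) *For $c>0$, we have $\mathcal Y_{Q(2c)}\subseteq\mathcal P$.*

(c) *If $c>0$ and $\mathcal Y_{Q(2c)}$ meets $\mathcal Y_P$, then the graph of $q$ has a supporting line at $c$.*

*Proof.* Let $B_k$ be attainable payoffs with $E[(B_k-c)^2]\to q(c)$. By Lemma 3.2,
$$E[(B_k-c)^2]\ge q(c)+E[(B_k-c)_+^2].$$
Hence
$$\|(B_k-c)_+\|_2\to0. \tag{6.5}$$

(a) A common point would give a sequence $B_k$ which is minimizing for both $c_1$ and $c_2$. By (6.5), we may stop each strategy at $c_1$, and so assume $B_k\le c_1$.

Fix $t>0$ with $2t\le T$ and $2Ut\le\alpha$. On the event $D=\{\bar S_t\ge L\}$, change the strategy after $t$ as follows. Sell at rate $\bar u$ until time $2t$ or until the cash reaches $c_2$, whichever comes first, and then stop. On $D$, the new cash lies between $c_2\wedge L\zeta$ and $c_2$, where
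$$\zeta=\varphi(\bar u)\,e^{-U\|G\|_{L^1}}\int_t^{2t}(\bar S_s/\bar S_t)\,ds$$
is positive and independent of $\mathcal F_t$.

Choose $L$ so large that $E[(c_2-L\zeta)_+^2]\le\frac12(c_2-c_1)^2$. For every $k$, the change lowers the objective for $c_2$ by at least $\frac12(c_2-c_1)^2P(D)>0$. This is impossible for a minimizing sequence.

(b) Let $(\mathcal V,\mathcal E)\in\mathcal Y_{Q(2c)}$ be the limit of the MV points of $B_k$. By Lemma 3.3,
$$E[(c-B_k)_+]\ge E[(c-\varphi(\bar u)\Lambda)_+]>0.$$
Together with (6.5), this gives $\mathcal E<c$.

A dominating strategy with mean at most $c$ would have an objective below $q(c)$. A dominating strategy with mean above $c$ could be stopped at a level which reduces its mean to $c$. Truncation does not increase the variance, so the objective would then be at most $\mathcal V<q(c)$. Both cases are impossible.

(c) Let $(\mathcal V,\mathcal E)\in\mathcal Y_{Q(2c)}\cap\mathcal Y_{P(\mu)}$ and put $k=c-\mathcal E$. By (3.1) and part (a), $1/\mu=2k$. For any $(\mathcal V',\mathcal E')\in\mathcal Y$ and any real $c'$,
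$$\mathcal V'\ge\mathcal V+2k(\mathcal E'-\mathcal E),\qquad(\mathcal E'-c')^2\ge-2k(\mathcal E'-c')-k^2 .$$
Adding these inequalities and taking the infimum gives $q(c')\ge q(c)+2k(c'-c)$. ∎

**THEOREM 6.4.** *Suppose $G$ is continuous and violates (K). Let $U,\alpha,\beta>0$. There are a lognormal market, a number $\kappa_0>0$ and a nonempty open interval $\mathcal I\subset(0,\infty)$ with the following property. If $\varphi(u)=ue^{-\kappa_tu^\beta}$ with $0\le\kappa_t\le\kappa_0$, and $\gamma\in\mathcal I$, then every point of the nonempty set $\mathcal Y_{Q(\gamma)}$ is Pareto optimal and spurious.*

*Proof.* Take $s,t',t'',R$ from Lemma 6.1 and $\lambda,\varepsilon$ from Lemma 6.2. On a Brownian filtration, let $\hat\sigma=\varepsilon/\sqrt{t''-t'}$ on $[t',t'']$ and $\hat\sigma=0$ elsewhere. Let $\hat s=s$ before $t'$ and $\hat s=\lambda e^{\varepsilon+\varepsilon^2/2}s$ afterwards. Define
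$$\hat S_t=\hat s(t)\exp\Big(\int_0^t\hat\sigma\,dW-\tfrac12\int_0^t\hat\sigma^2\,dr\Big). \tag{6.6}$$
This price equals $s$ before $t'$ and $\xi s$ after $t''$, where $\xi$ is as in Lemma 6.2 and is independent of $\mathcal F_{t'}$.

With the price $\hat S$ and $\varphi(u)=u$, a strategy earns $\hat B^u=x(u)+\xi x'(u)$. Here $x(u)$ is $\mathcal F_{t'}$-measurable, and $x'(u)\le\Psi(x(u))$ on every path. Conditioning on $\mathcal F_{t'}$ shows that the value function of this market is at least $q_R$ on $(0,\infty)$. Deterministic strategies and Lemma 3.2 give the reverse inequality. So the value function equals $q_R$, which is not convex.

We now perturb this market. Approximate $\hat s$ in $L^1(0,T)$, and $\hat\sigma$ in $L^2(0,T)$, by smooth positive functions. Substituting them in (6.6) gives a lognormal price $\bar S$ for which $\int_0^T\|\bar S_t-\hat S_t\|_2\,dt$ is as small as we wish. For $\varphi(u)=ue^{-\kappa_tu^\beta}$,
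$$\sup_u\|B^u-\hat B^u\|_2\le U\int_0^T\|\bar S_t-\hat S_t\|_2\,dt+\kappa_tU^{1+\beta}\int_0^T\|\hat S_t\|_2\,dt .$$
The same quantity bounds $|\sqrt q-\sqrt{q_R}|$ on $(0,\infty)$.

Since $q_R$ is continuous and not convex, it lies above one of its chords, by a fixed positive margin, on some open interval. If the approximation is close enough and $\kappa_0$ is small enough, $q$ lies strictly above its own corresponding chord on that interval. It has no supporting line there. Lemma 6.3(b) and (c) complete the proof, with $\gamma=2c$. ∎

**COROLLARY 6.5.** *For a continuous kernel $G$, the following are equivalent. In (b) and (c), $U$, $\alpha$ and $\varphi$ are arbitrary, subject to Assumption 2.1.*

(a) *$K$ is positive semidefinite on $[0,T]$.*

(b) *$\mathcal C$ is convex in every market.*

(c) *In every lognormal market, $\mathcal Y_{Q(\gamma)}\subseteq\mathcal Y_P$ for all $\gamma>0$.*

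*Proof.* Theorems 4.3 and 5.1 show that (a) implies (b) and (c). If (a) fails, then (c) fails by Theorem 6.4. In the market constructed there, $q$ is not convex on $(0,\infty)$. By (5.2) and Lemma 3.2, $q(c)$ is the squared $L^2$ distance from the constant $c$ to $\mathcal C$. So $\mathcal C$ is not convex, and (b) fails too. ∎

## 7. Examples of Decay Kernels.

Lemma 4.1 shows that (K) implies positive semidefiniteness of $G$. We now give a sufficient condition, and show that neither condition is equivalent to (K).

A nonzero kernel is *completely positive* [4] if $L*G=1$ on $(0,T]$ for a measure $L=l_0\delta_0+l(t)\,dt$, where $l_0\ge0$ and $l$ is nonnegative, nonincreasing and integrable. Nonzero completely monotone kernels have this property [10, Theorem 5.5.4]. They include positive constants, decaying exponentials, the power laws $t^{-\nu}$ with $0<\nu<1$, and all positive combinations of these.

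The next result is an integrated form of the convolution chain rule in [16], which is also used in [12]. We include the short proof.

**PROPOSITION 7.1.** *A completely positive kernel satisfies (K).*

*Proof.* By bounded almost everywhere approximation, it suffices to consider $x\in C^1$ with $x(0)=0$. Then $h=G*x$ is $C^1$, $h(0)=0$, and $x=L*\dot h$, where the dot denotes the time derivative. Hence
$$2h(t)x(t)-\big(L*(2h\dot h)\big)(t)=\int_0^tl(a)\,\frac{d}{da}\big(h(t)-h(t-a)\big)^2\,da .$$
The right side is nonnegative, because $l$ is a mixture of indicators of intervals $(0,r)$. Convolving with $G$ gives $2\,G*(xh)\ge h^2$. ∎

**REMARK 7.1** (A Probabilistic Interpretation). *Suppose that $G$ is the $p$-function of a regenerative phenomenon in the sense of Kingman [11]. That is, there is a process $Z$ with values in $\{0,1\}$ such that, in particular, $E[Z_a]=G(a)$ and $E[Z_aZ_b]=G(a)G(b-a)$ for $a<b$. Then $K$ is the covariance function of $Z$. Condition (K) retains only this second order property.*

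**PROPOSITION 7.2** (Linear Decay). *The kernel $G(t)=\kappa(1-t/\tau)_+$, with $\kappa,\tau>0$, satisfies (K) if and only if $T\le\tau/2$.*

*Proof.* For $a,b\le\tau$,
$$K(a,b)=\kappa^2k(a\wedge b),\qquad k(a)=\frac a\tau\Big(1-\frac a\tau\Big).$$
If $T\le\tau/2$, then $k$ is nondecreasing on $[0,T]$, and $K$ is the covariance of a time changed Brownian motion. Otherwise take $a=\tau/2<b\le T\wedge\tau$. The corresponding $2\times2$ determinant is $\kappa^4k(a)\big(k(b)-k(a)\big)<0$. ∎

This kernel separates the three conditions. On $[0,\tau]$ its measure $L$ is
$$\kappa^{-1}\big(\delta_0+\tau^{-1}e^{t/\tau}dt\big).$$
The density is increasing, so $G$ is not completely positive on any horizon. Yet it satisfies (K) for $T\le\tau/2$.

On the other hand, $G$ is convex and nonincreasing. It is therefore positive semidefinite, and in the additive model it excludes even transaction-triggered price manipulation [2]. Yet for every $T>\tau/2$ it produces spurious points in some lognormal market.

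Some kernels fail on every horizon. Suppose that $G$ is continuous and $G(t)=1-t^2+o(t^2)$ near zero, as for the Gaussian kernel. At the points $\varepsilon$ and $2\varepsilon$, the matrix of $K$ is
$$\varepsilon^2\begin{pmatrix}1&3\\3&4\end{pmatrix}+o(\varepsilon^2),$$
which has a negative determinant for small $\varepsilon$.

## 8. Conclusion.

For sell programs with multiplicative impact, satisfying Assumption 2.1, a single quadratic inequality on the decay kernel governs the reliability of the embedding technique. When it holds, the MV problem is convex after a change of variables. In a lognormal market, each positive embedding parameter then gives one point of a strictly convex frontier, and no post-processing is needed. This covers the model of [15], as well as exponential and power law decay. When a continuous kernel violates the inequality, there is a lognormal market in which the post-processing of [15] discards a continuum of Pareto optimal points.

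The converse has two limitations. It is proved only for continuous kernels, and its markets have strongly time dependent drift and volatility. We have not determined which kernels exclude spurious points when the unaffected price is required to be a martingale, or to have constant coefficients. Condition (K) is sufficient in those settings, but it may not be necessary.

## REFERENCES

[1] E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman, and S. Tuschmann. Fredholm approach to nonlinear propagator models. arXiv:2503.04323, 2025.

[2] A. Alfonsi, A. Schied, and A. Slynko. Order book resilience, price manipulation, and the positive portfolio problem. *SIAM Journal on Financial Mathematics*, 3:511–533, 2012.

[3] D. Becherer, T. Bilarev, and P. Frentrup. Optimal asset liquidation with multiplicative transient price impact. arXiv:1501.01892, version of 2017.

[4] Ph. Clément and J. A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM Journal on Mathematical Analysis*, 12:514–535, 1981.

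[5] X. Cui, D. Li, S. Wang, and S. Zhu. Better than dynamic mean-variance: time inconsistency and free cash flow stream. *Mathematical Finance*, 22:346–378, 2012.

[6] D. M. Dang and P. A. Forsyth. Better than pre-commitment mean-variance portfolio allocation strategies: a semi-self-financing Hamilton-Jacobi-Bellman equation approach. *European Journal of Operational Research*, 250:827–841, 2016.

[7] D. M. Dang, P. A. Forsyth, and Y. Li. Convergence of the embedded mean-variance optimal points with discrete sampling. *Numerische Mathematik*, 132:271–302, 2016.

[8] P. A. Forsyth. A Hamilton Jacobi Bellman approach to optimal trade execution. *Applied Numerical Mathematics*, 61:241–265, 2011.

[9] J. Gatheral, A. Schied, and A. Slynko. Transient linear price impact and Fredholm integral equations. *Mathematical Finance*, 22:445–474, 2012.

[10] G. Gripenberg, S.-O. Londen, and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

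[11] J. F. C. Kingman. *Regenerative Phenomena*. Wiley, 1972.

[12] M. Lee. Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447, 2026.

[13] D. Li and W. L. Ng. Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Mathematical Finance*, 10:387–406, 2000.

[14] J. Lorenz and R. Almgren. Mean-variance optimal adaptive execution. *Applied Mathematical Finance*, 18:395–422, 2011.

[15] S. T. Tse, P. A. Forsyth, and Y. Li. Preservation of scalarization optimal points in the embedding technique for continuous time mean variance optimization. *SIAM Journal on Control and Optimization*, 52:1527–1546, 2014. Numbering follows the version of July 11, 2013.

[16] R. Zacher. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. *Journal of Mathematical Analysis and Applications*, 348:137–149, 2008.

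[17] X. Y. Zhou and D. Li. Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Applied Mathematics and Optimization*, 42:19–33, 2000.
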